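\documentclass[final,3p,times]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,algorithm,algpseudocode}
\usepackage[T1]{fontenc}
\biboptions{sort&compress}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{statement}[theorem]{Statement}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sym}{\operatorname{sym}}

\begin{document}
\begin{frontmatter}

\title{Inverse reinforcement learning for the stochastic linear-quadratic
problem: a counterexample to convergence and a short proof for a corrected
algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article revisits the convergence theorem of Sun and Jia for inverse
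reinforcement learning (IRL) in the stochastic linear-quadratic problem. The
theorem asserts that their iteration recovers the expert's gain whenever the
initial state weight is positive definite and lies below an equivalent weight.
We first show that the theorem is false as stated, so it has no proof, simpler
or otherwise. For the double integrator with unit weights, the iteration
diverges from every initial weight strictly between zero and the expert's
weight. Then, we prove that the statement does hold when the expert's
closed-loop drift and diffusion matrices are both multiples of the identity.
Among controllable noise-free systems that admit an equivalent weight, this is
the only case. Moreover, we replace the weight update by a projected gradient
step. For this modified algorithm, one inequality gives the entire asserted
conclusion under the original hypothesis. Finally, given exact expectations and
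a rank condition, the modified algorithm can be run from data.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Inverse optimal control \citep{kalman} and inverse reinforcement learning (IRL)
\citep{ng} look for a cost under which an observed policy is optimal. In the
linear-quadratic (LQ) case, the problem has a convex formulation
\citep{boyd,priess}. \citet{nguyen} developed a data-driven version for
discrete-time systems, and \citet{gunther} described the admissible weights of
stochastic LQ games by linear equations. \citet{martirosyan} applied gradient
descent to the gain mismatch in deterministic games.

Another line of work combines policy iteration with a reconstruction of the
state weight. \citet{xue} proposed such a scheme for deterministic tracking, and
\citet{xuegame} treated zero-sum games. \citet{sunjia} considered It\^o systems
with state- and control-dependent noise. Their main result
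\citep[Theorem 3.2]{sunjia} states that the iteration converges to an equivalent
weight if it starts from a positive definite weight below one. The scheme was
later carried to systems with jumps by \citet{du} and to mean-field control by
\citet{cao}. However, the proof in \citep{sunjia} bounds the iterates by using a
Lyapunov implication in the wrong direction, and the same step occurs in the
proof of \citep[Theorem 2]{cao}.

In this article, we set out to simplify the proof of
\citep[Theorem 3.2]{sunjia}. This cannot be done, because the theorem is false.
Firstly, we show that the iteration converges exactly when it is bounded
(Theorem~\ref{th:criterion}), and that for the double integrator it is unbounded
from every initial weight strictly between zero and the expert's
(Theorem~\ref{th:counter}). We know of no earlier counterexample. Secondly, we
prove the original statement when both closed-loop coefficient matrices are
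multiples of the identity. When the closed-loop diffusion is such a multiple and
a controllability condition holds, the restriction on the drift is necessary
(Theorem~\ref{th:scalar}). Then, we change the weight update and obtain the full
conclusion under the original hypothesis, with no restriction on the noise or
the dimensions (Theorem~\ref{th:main}). This last theorem concerns a different
algorithm from that of \citep{sunjia}. Its technique is classical: the
relaxation step of \citep{agmon,motzkin,polyak} and the Fej\'er monotonicity
argument surveyed in \citep{bauschke}. All references to \citep{sunjia} are to
the arXiv version.

Section 2 sets up the problem. Section 3 analyzes the original algorithm and the
corrected one. Section 4 gives the model-free form of the correction, and
Section 5 compares the two algorithms on an example.

Notations: $\mathbb{S}^n$ is the space of real symmetric $n\times n$ matrices
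with the positive semidefinite order, and $I_n$ is the identity. We use
$\langle Y,Z\rangle=\tr(Y^\top Z)$, the associated norm $\|\cdot\|$, and a star
for the adjoint of a linear map. We write $\sym(Y)=(Y+Y^\top)/2$. For
$Y\in\mathbb{S}^n$, the matrix $[Y]_+$ is obtained by replacing the negative
eigenvalues of $Y$ by zero.

\section{Problem formulation and some preliminaries}

In this section, we recall the setting of \citep{sunjia} and the standard facts
that we use.

\subsection{Target optimal control}

Let $W$ be a one-dimensional Brownian motion. Both the expert and the learner
obey
\begin{equation}\label{sde}
dX(s)=[AX(s)+Bu(s)]\,ds+[CX(s)+Du(s)]\,dW(s),
\end{equation}
where $A,C\in\mathbb{R}^{n\times n}$ and $B,D\in\mathbb{R}^{n\times m}$. A gain
$K$ is a \emph{stabilizer} if $u=KX$ gives $\mathbb{E}\|X(s)\|^2\to0$ from every
initial state. Put
\[
\cL_K(P)=(A+BK)^\top P+P(A+BK)+(C+DK)^\top P(C+DK),\qquad P\in\mathbb{S}^n.
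\]

\begin{lemma}[{\citep[Theorem 1]{rami}}]\label{lem:lyap}
A gain $K$ is a stabilizer if and only if $\cL_K(P)<0$ for some $P>0$. In that
case $\cL_K$ is invertible on $\mathbb{S}^n$, and $-\cL_K^{-1}$ preserves both
positive semidefiniteness and positive definiteness.
\end{lemma}

\begin{assumption}
System \eqref{sde} has a stabilizer.
\end{assumption}

Let $Q>0$ and $R>0$. The stochastic algebraic Riccati equation (SARE)
\begin{gather}
A^\top P+PA+C^\top PC+Q-K^\top(R+D^\top PD)K=0,\label{sare}\\
K=-(R+D^\top PD)^{-1}(B^\top P+D^\top PC),\label{gain}
\end{gather}
has a unique solution $P>0$. Its gain $K$ is a stabilizer, and $u=KX$ minimizes
$\mathbb{E}\int_0^\infty(X^\top QX+u^\top Ru)\,ds$ \citep{rami,sunyong}. The
expert has weights $Q_T>0$ and $R_T>0$, with solution $P_T$ and gain $K_T$. We
abbreviate
\[
F=A+BK_T,\qquad G=C+DK_T,\qquad \cL=\cL_{K_T}.
\]

\subsection{Learner dynamics and IRL control problem}

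The learner fixes $R>0$ and looks for $Q$. As in \citep{sunjia}, we assume that
$K_T$ has been recovered exactly from the expert's data. For $Q>0$, let $P(Q)>0$
be the unique solution of
\begin{equation}\label{lyap}
\cL(P)+Q+K_T^\top RK_T=0.
\end{equation}

\begin{definition}
A matrix $Q>0$ is an \emph{equivalent weight} if $P(Q)$ also solves the SARE
\eqref{sare}--\eqref{gain}.
\end{definition}

These are the matrices called solutions to Theorem 3.1 in \citep{sunjia}. By
Lemma~\ref{lem:square} below, their optimal gain is $K_T$.

\section{Model-based IRL for the stochastic LQ problem}

In this section, we reduce the iteration to one identity, use it to decide the
convergence question, and then correct the algorithm.

\subsection{IRL policy iteration}

Algorithm~\ref{alg1} is the iteration of \citep{sunjia}. We omit the stopping
test, since the theorem in question is about limits.

\begin{algorithm}[ht]
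\caption{The iteration of Sun and Jia.}\label{alg1}
\begin{algorithmic}[1]
\State Choose $R>0$ and $Q^0>0$.
\For{$i=0,1,2,\dots$}
\State (Policy correction) $P^i=P(Q^i)$.
\State (Policy update) $K^{i+1}=-(R+D^\top P^iD)^{-1}(B^\top P^i+D^\top P^iC)$.
\State (Weight construction)
$Q^{i+1}=-A^\top P^i-P^iA-C^\top P^iC+(K^{i+1})^\top(R+D^\top P^iD)K^{i+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{statement}[{\citep[Theorem 3.2]{sunjia}; false in general}]\label{claim}
If $0<Q^0\le\hat Q$ for some equivalent weight $\hat Q$, then the iterates of
Algorithm~\ref{alg1} satisfy
\begin{equation}\label{concl}
Q^i\to Q^*,\qquad P^i\to P(Q^*),\qquad K^{i+1}\to K_T,
\qquad\text{where $Q^*$ is an equivalent weight.}
\end{equation}
\end{statement}

Define
\[
H(Q)=R+D^\top P(Q)D,\qquad S(Q)=RK_T+B^\top P(Q)+D^\top P(Q)G,
\]
and write $H^i=H(Q^i)$ and $S^i=S(Q^i)$. The residual $S$ is affine in $Q$:
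\begin{equation}\label{affine}
S(Q)-S(Q')=\cM(Q-Q'),\qquad
\cM(E)=-B^\top\cL^{-1}(E)-D^\top\cL^{-1}(E)G.
\end{equation}

\begin{lemma}\label{lem:square}
Let $Q>0$, $P=P(Q)$, $H=H(Q)$ and $S=S(Q)$, and let $K$ be given by
\eqref{gain}. Then $K=K_T-H^{-1}S$ and
\begin{equation}\label{square}
A^\top P+PA+C^\top PC-K^\top HK=\cL_K(P)+K^\top RK=-Q-S^\top H^{-1}S.
\end{equation}
In particular, $K$ is a stabilizer, and $Q$ is an equivalent weight if and only
if $S=0$.
\end{lemma}

\begin{proof}
We have $S=HK_T+B^\top P+D^\top PC=H(K_T-K)$. Completing the square gives, for
every gain $L$,
\[
\cL_L(P)+L^\top RL=A^\top P+PA+C^\top PC-K^\top HK+(L-K)^\top H(L-K).
\]
Take $L=K$, and then $L=K_T$, for which the left side is $-Q$. This yields
\eqref{square}. Hence $\cL_K(P)<0$, so Lemma~\ref{lem:lyap} applies, and the left
side of \eqref{sare} equals $-S^\top H^{-1}S$.
\end{proof}

By \eqref{square}, Algorithm~\ref{alg1} is the recursion
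\begin{equation}\label{rec}
Q^{i+1}=Q^i+(S^i)^\top(H^i)^{-1}S^i.
\end{equation}
This form is known. It is implicit in \citep{sunjia} and explicit in
\citep[Eq.~(22)]{du} and \citep[Eq.~(35)]{cao}.

\subsection{Analysis of Algorithm \ref{alg1}}

We begin with the part of Statement~\ref{claim} that holds for every system.

\begin{theorem}[Convergence criterion]\label{th:criterion}
For Algorithm~\ref{alg1} with $Q^0>0$, the following are equivalent:
\begin{enumerate}
\item[(a)] the conclusion \eqref{concl} holds;
\item[(b)] some equivalent weight $\hat Q$ satisfies $Q^i\le\hat Q$ for all $i$;
\item[(c)] the sequence $Q^i$ is bounded.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{rec}, $Q^i$ is nondecreasing. Thus (a) gives (b) with $\hat Q=Q^*$, and
(b) gives (c). Under (c), $Q^i$ converges to some $Q^*>0$. Passing to the limit
in \eqref{rec} gives $S(Q^*)=0$, and (a) follows from Lemma~\ref{lem:square} and
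continuity.
\end{proof}

Statement~\ref{claim} assumes the inequality in (b) only for $i=0$. The next
theorem shows that this is not enough. For $D=0$ its system is the ordinary
double integrator.

\begin{theorem}[Counterexample]\label{th:counter}
Let $D\in\mathbb{R}^{2\times1}$ be arbitrary, and let
\[
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad
B=\begin{bmatrix}0\\1\end{bmatrix},\qquad
C=D\begin{bmatrix}1&\sqrt3\end{bmatrix},\qquad Q_T=I_2,\qquad R_T=R=1.
\]
Then $\hat Q=I_2$ is an equivalent weight. For every $Q^0$ with
$0<Q^0<\hat Q$, Algorithm~\ref{alg1} gives $\|Q^i\|\to\infty$, and $K^i$ does not
converge to $K_T$. If $D=0$, then $\|K^i\|\to\infty$.
\end{theorem}

\begin{proof}
\textbf{The recursion.} Substitution in \eqref{sare}--\eqref{gain} shows that
\[
P_T=\begin{bmatrix}\sqrt3&1\\1&\sqrt3\end{bmatrix},\qquad
K_T=-\begin{bmatrix}1&\sqrt3\end{bmatrix},\qquad
F=\begin{bmatrix}0&1\\-1&-\sqrt3\end{bmatrix},\qquad G=0.
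\]
Here $F$ is Hurwitz, so $K_T$ is indeed a stabilizer. The diagonal entries of
\eqref{lyap} read $2p_{12}=q_{11}+1$ and $2\sqrt3\,p_{22}-2p_{12}=q_{22}+3$. With
$x=1-q_{11}$ and $y=1-q_{22}$, we get
\begin{equation}\label{Sex}
S(Q)=\begin{bmatrix}p_{12}-1&p_{22}-\sqrt3\end{bmatrix}
=-\begin{bmatrix}\dfrac x2&\dfrac{x+y}{2\sqrt3}\end{bmatrix}.
\end{equation}
In particular $S(I_2)=0$. Put $\alpha_i=1/H^i\in(0,1]$. The diagonal of
\eqref{rec} is
\begin{equation}\label{xy}
x_{i+1}=x_i-\frac{\alpha_i}{4}x_i^2,\qquad
y_{i+1}=y_i-\frac{\alpha_i}{12}(x_i+y_i)^2.
\end{equation}

\textbf{Divergence.} Since $0<x_0<1$, all $x_i$ lie in $(0,1)$. Using
$x^2-xy+y^2\ge\frac34x^2$ and $r-1\ge\ln r$, we find
\[
\frac{y_{i+1}}{x_{i+1}}-\frac{y_i}{x_i}
=-\frac{\alpha_i(x_i^2-x_iy_i+y_i^2)}{12x_{i+1}}
\le-\frac{\alpha_ix_i^2}{16x_{i+1}}
=-\frac14\Bigl(\frac{x_i}{x_{i+1}}-1\Bigr)
\le-\frac14\ln\frac{x_i}{x_{i+1}}.
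\]
Summation gives
\begin{equation}\label{log}
\frac{y_i}{x_i}\le\frac{y_0}{x_0}-\frac14\ln\frac{x_0}{x_i}.
\end{equation}
Suppose that $Q^i$ is bounded. Then $S^i\to0$ by Theorem~\ref{th:criterion}, so
$x_i\to0$ and $y_i\to0$. As $y_i$ is nonincreasing, all $y_i$ are nonnegative.
This contradicts \eqref{log}, whose right side tends to $-\infty$. Hence the
nondecreasing sequence $Q^i$ satisfies $\|Q^i\|\to\infty$.

\textbf{The gains.} Since $\|Q^i\|\le\tr Q^i=2-x_i-y_i$, we have
$|x_i+y_i|\to\infty$. As $H$ is affine, $H^i\le\kappa(1+|x_i+y_i|)$ for a
constant $\kappa$. Therefore
\[
\|K^{i+1}-K_T\|=\frac{\|S^i\|}{H^i}\ge\frac{|x_i+y_i|}{2\sqrt3\,H^i}
\]
is eventually bounded away from zero. If $D=0$, then $H^i=1$ and the right side
tends to infinity.
\end{proof}

\begin{remark}
The error in \citep{sunjia} follows Eq.~(25) there. With $\hat P=P(\hat Q)$, the
authors obtain
\[
\cL_{K^{i+1}}(\hat P-P^i)
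=Q^{i+1}-\hat Q+(K^{i+1}-K_T)^\top(R+D^\top\hat PD)(K^{i+1}-K_T)
\]
and infer $Q^{i+1}\le\hat Q$ from $\hat P-P^i\ge0$. But for a stabilizer $K$, it
is $-\cL_K^{-1}$ that preserves order, and $-\cL_K$ need not. One step shows the
failure: for $D=0$ and $Q^0=\diag(\frac12,1)\le I_2$, Eq.~\eqref{xy} gives
$q^1_{22}=\frac{49}{48}>1$.
\end{remark}

\begin{remark}
In this example, it does not help to take $Q^0<\hat Q$ very small or very close
to $\hat Q$. Damping does not help either. If the increment in \eqref{rec} is
multiplied by any factors in $(0,1]$, then \eqref{xy} keeps its form and
\eqref{log} still rules out convergence to an equivalent weight.
\end{remark}

Next, we give a class of systems for which Statement~\ref{claim} is true.

\begin{theorem}[Scalar closed-loop diffusion]\label{th:scalar}
Suppose that $G=cI_n$ for some $c\in\mathbb{R}$. Put $B_c=B+cD$, and let $\hat Q$
be an equivalent weight.
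\begin{enumerate}
\item[(i)] If $F$ is a multiple of $I_n$, then Algorithm~\ref{alg1} satisfies
\eqref{concl} whenever $0<Q^0\le\hat Q$.
\item[(ii)] If $F$ is not a multiple of $I_n$ and $(F,B_c)$ is controllable, then
$Q^i$ is unbounded for all $Q^0$ in a nonempty open subset of
$\{Q:0<Q<\hat Q\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\hat P=P(\hat Q)$ and $F_c=F+\frac12c^2I_n$. Then
$\cL(P)=F_c^\top P+PF_c$, and $F_c$ is Hurwitz because $\cL(\hat P)<0$. For $Q>0$
and $\Pi=\hat P-P(Q)$, we have
\begin{equation}\label{Pi}
RK_T=-B_c^\top\hat P,\qquad S(Q)=-B_c^\top\Pi,\qquad
F_c^\top\Pi+\Pi F_c=Q-\hat Q.
\end{equation}

(i) Write $F_c=-\frac\lambda2I_n$ with $\lambda>0$, and put
$N=B_cR^{-1}B_c^\top$. By \eqref{lyap},
$\hat PN\hat P=K_T^\top RK_T\le\lambda\hat P$, so $N\le\lambda\hat P^{-1}$. If
$0<Q\le\hat Q$, then $\lambda\Pi=\hat Q-Q$ and $0\le\Pi\le\hat P$. The matrix
$\hat P^{-1/2}\Pi\hat P^{-1/2}$ then dominates its square, that is,
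$\Pi\hat P^{-1}\Pi\le\Pi$. Since $H(Q)\ge R$,
\[
S(Q)^\top H(Q)^{-1}S(Q)\le\Pi N\Pi\le\lambda\Pi=\hat Q-Q.
\]
By \eqref{rec} and induction, $Q^i\le\hat Q$ for all $i$. Now apply
Theorem~\ref{th:criterion}.

(ii) Some nonzero $v=B_cu$ is not an eigenvector of $F$. Otherwise the range of
$B_c$ would be $F$-invariant, hence equal to $\mathbb{R}^n$, and $F$ would be a
multiple of $I_n$. Choose $w$ with $w^\top v=0$ and $w^\top F_cv\ne0$, and take
$Q^0=\hat Q-\varepsilon ww^\top>0$ with $\varepsilon>0$ small. By \eqref{Pi},
\[
u^\top S^0v=-\varepsilon\int_0^\infty(w^\top e^{F_cs}v)^2\,ds<0.
\]
Thus $S^0v\ne0$, and \eqref{rec} gives $v^\top Q^1v>v^\top Q^0v=v^\top\hat Qv$.
The inequality $v^\top Q^1v>v^\top\hat Qv$ persists for all nearby initial
weights, and these include a nonempty open subset of $\{Q:0<Q<\hat Q\}$. On the
other hand, if $Q$ is any equivalent weight, then \eqref{Pi} gives $\Pi v=0$ and
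hence $v^\top Qv=v^\top\hat Qv$. So no equivalent weight dominates $Q^1$, and
Theorem~\ref{th:criterion} shows that $Q^i$ is unbounded.
\end{proof}

Part (i) covers every system with $n=1$. Now let $C=0$ and $D=0$, let $(A,B)$ be
controllable, and suppose that an equivalent weight exists. Then
Statement~\ref{claim} holds if and only if $A+BK_T$ is a multiple of $I_n$. In
particular, it fails for every such system with $m=1$ and $n\ge2$.

\subsection{A corrected weight construction}

Algorithm~\ref{alg1} can only increase the weight, so it cannot recover from an
overshoot. We therefore replace its last step by a gradient step for
$\frac12\|S(Q)\|^2$, followed by a projection onto $\{Q:Q\ge Q^0\}$. The gradient
at $Q^i$ is $Z^i=\cM^*(S^i)$. Since
$\langle S,B^\top\Pi+D^\top\Pi G\rangle=\langle\sym(BS+DSG^\top),\Pi\rangle$ for
$\Pi\in\mathbb{S}^n$, it is the solution of one more Lyapunov equation:
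\begin{equation}\label{adj}
FZ^i+Z^iF^\top+GZ^iG^\top=-\sym(BS^i+DS^iG^\top).
\end{equation}

\begin{algorithm}[ht]
\caption{Corrected IRL iteration.}\label{alg2}
\begin{algorithmic}[1]
\State Choose $R>0$ and $Q^0>0$.
\For{$i=0,1,2,\dots$}
\State (Policy correction and update) Compute $P^i$ and $K^{i+1}$ as in
Algorithm~\ref{alg1}.
\State (Gradient) Solve \eqref{adj}. Set $\eta_i=\|S^i\|^2/\|Z^i\|^2$, or
$\eta_i=0$ if $Z^i=0$.
\State (Weight construction) $Q^{i+1}=Q^0+[\,Q^i-\eta_iZ^i-Q^0\,]_+$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence and stability]\label{th:main}
In Algorithm~\ref{alg2}, $Q^i\ge Q^0$ and $K^{i+1}$ is a stabilizer for every
$i$. The conclusion \eqref{concl} holds if and only if $Q^0\le\hat Q$ for some
equivalent weight $\hat Q$.
\end{theorem}

\begin{proof}
By construction $Q^i\ge Q^0>0$, so $K^{i+1}$ is a stabilizer by
Lemma~\ref{lem:square}. If \eqref{concl} holds, then $Q^0\le Q^*$.

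Conversely, let $\hat Q\ge Q^0$ be any equivalent weight. By \eqref{affine},
$\langle Z^i,Q^i-\hat Q\rangle=\|S^i\|^2$. Hence $Z^i=0$ only if $S^i=0$, and
otherwise $\eta_i\ge\mu^{-2}$, where $\mu>0$ bounds the operator norm of $\cM$.
The map $Y\mapsto Q^0+[Y-Q^0]_+$ is the nearest-point projection onto the closed
convex set $\{Q:Q\ge Q^0\}$, which contains $\hat Q$. Therefore
\begin{equation}\label{fejer}
\|Q^{i+1}-\hat Q\|^2\le\|Q^i-\eta_iZ^i-\hat Q\|^2
=\|Q^i-\hat Q\|^2-\eta_i\|S^i\|^2
\le\|Q^i-\hat Q\|^2-\mu^{-2}\|S^i\|^2.
\end{equation}
So $Q^i$ is bounded and $S^i\to0$. A cluster point $Q^*$ satisfies $Q^*\ge Q^0$
and $S(Q^*)=0$, and is thus an equivalent weight. By \eqref{fejer} with
$\hat Q=Q^*$, the sequence $\|Q^i-Q^*\|$ is nonincreasing, so $Q^i\to Q^*$. By
continuity, $P^i\to P(Q^*)$ and $K^{i+1}=K_T-(H^i)^{-1}S^i\to K_T$.
\end{proof}

\section{Model-free off-policy implementation}

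In this section, we check that the correction needs no knowledge of $A,B,C,D$. We
use the regression of \citep[Section 4]{sunjia}, which builds on \citep{jiang},
with a linear change of unknowns. As there, expectations are taken to be exact.

Let $X$ solve \eqref{sde} from a deterministic initial state, under a
progressively measurable control $u$ that is square integrable on finite
intervals. Put $e=u-K_TX$ and fix times $0\le t_0<\dots<t_l$. Define linear maps
$\Phi:\mathbb{S}^n\times\mathbb{R}^{m\times n}\times\mathbb{S}^m\to\mathbb{R}^l$
and $\Psi:\mathbb{S}^n\to\mathbb{R}^l$ by
\begin{align*}
\Phi(P,U,V)_j&=\mathbb{E}\bigl[X^\top PX\bigr]_{t_{j-1}}^{t_j}
-\mathbb{E}\int_{t_{j-1}}^{t_j}\bigl(2e^\top UX+e^\top Ve\bigr)\,ds,\\
\Psi(E)_j&=-\mathbb{E}\int_{t_{j-1}}^{t_j}X^\top EX\,ds.
\end{align*}
Both depend only on the data and on $K_T$.

\begin{proposition}
If $\Phi$ is injective, then the iterates of Algorithm~\ref{alg2} can be computed
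from $\Phi$, $\Psi$, $K_T$, $R$ and $Q^0$.
\end{proposition}

\begin{proof}
Write \eqref{sde} as $dX=(FX+Be)\,ds+(GX+De)\,dW$. For $E\in\mathbb{S}^n$ and
$\Pi=-\cL^{-1}(E)$, It\^o's formula for $X^\top\Pi X$ gives
$\Phi(\Pi,\cM(E),D^\top\Pi D)=\Psi(E)$. Hence
\[
\bigl(\Pi,\ \cM(E),\ D^\top\Pi D\bigr)=(\Phi^*\Phi)^{-1}\Phi^*\Psi(E).
\]
The middle component determines the map $\cM$, and thus $\cM^*$. For
$E=Q^i+K_T^\top RK_T$, the three components are $P^i$, $S^i-RK_T$ and $H^i-R$.
These give $K^{i+1}=K_T-(H^i)^{-1}S^i$ and $Z^i=\cM^*(S^i)$, and then $Q^{i+1}$.
\end{proof}

\section{A worked example}

In this section, we take the system of Theorem~\ref{th:counter} with $D=0$ and
$Q^0=\frac15I_2$, so that $x_0=y_0=\frac45$. By \eqref{Sex}, the equivalent
weights are the positive definite matrices with unit diagonal.

For Algorithm~\ref{alg1}, Eq.~\eqref{xy} gives $1/x_{i+1}\ge1/x_i+1/4$, so
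$x_i\le4/(i+5)$. By \eqref{log}, $y_i/x_i\le1-\frac14\ln\frac{i+5}{5}$, which is
negative for $i\ge268$. Thus $q_{11}^i$ tends to the correct value $1$, while
$q_{22}^i$ has passed $1$ by step $268$ and tends to infinity.

For Algorithm~\ref{alg2}, Eq.~\eqref{Sex} gives
$Z=-\frac1{12}\diag(4x+y,\,x+y)$, so the iterates stay diagonal. Before the
projection, one step is
\[
(x,y)\longmapsto(x,y)-\frac{4x^2+2xy+y^2}{(4x+y)^2+(x+y)^2}\,(4x+y,\ x+y).
\]
This map is homogeneous of degree one. It sends $(1,1)$ to $\frac3{29}(-2,5)$,
and the latter to $\frac9{58}(1,1)$. Both coordinates therefore stay at most
$\frac45$, and the projection never acts. Hence, for $k\ge0$,
\[
Q^{2k}=I_2-\frac45\Bigl(\frac9{58}\Bigr)^kI_2,\qquad
Q^{2k+1}=I_2-\frac{12}{145}\Bigl(\frac9{58}\Bigr)^k\diag(-2,5),
\]
and the iterates converge geometrically to $Q_T=I_2$.

\end{document}
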